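# Federated Cutting-Plane Sliding for Convex Bilevel Optimization: Each Level at Its Single-Level Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex outer-level function, held by a server, over the minimizers of a nonsmooth convex sum, held by clients. A method for this problem spends communication rounds and outer-level subgradients. We prove that there is no trade-off between the two. In dimension $n$, a relative inner-level accuracy $\delta$ is reached in $O\big(n\ln(1+1/(n\delta^2))\big)$ rounds, whatever the outer-level function and its required accuracy. This is the first-order complexity of the inner-level problem alone. In the same run, the outer-level function is queried only as often as by an optimal method with free projections onto the inner-level solution set. The result covers Lipschitz, strongly convex and smooth outer-level functions, and stochastic convex ones, and loses only absolute constants.

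## I. Introduction

In federated learning, a server fits a model to data that stay with its clients. If the training loss has many minimizers, the server may choose among them by a criterion of its own. Information about the loss then costs a round of communication, while information about the criterion costs a computation on the server's data. Either can be the bottleneck.

Boontawee, Prangprakhon and Nimana [1] built their federated incremental subgradient method (FISM) on this distinction. It uses one outer-level subgradient per round, where its predecessor used one per data point. We determine how far the two counts can be decoupled.

### A. Problem and Existing Methods

With $S$ clients, of which client $i$ holds $I_i$ functions, the problem is
$$
\text{minimize } H(x)\quad\text{subject to}\quad x\in\operatorname*{argmin}_{y\in X}F(y),\qquad F:=\sum_{i=1}^S\sum_{j=1}^{I_i}f^i_j. \tag{P}
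$$

**Assumption 1.**

- (i) The set $X\subset\mathbb R^n$ is compact, convex, known to the server, and has diameter $D>0$.
- (ii) Every $f^i_j:\mathbb R^n\to\mathbb R$ is convex, and the subgradients of $F$ on $X$ have norm at most $B_F$.
- (iii) The function $H:\mathbb R^n\to\mathbb R$ is convex.

Fix a solution $x^*$ and put $F^*:=F(x^*)$ and $H^*:=H(x^*)$. In a *round*, the server broadcasts a point $x\in X$. Each client makes one pass over its data, and the replies add up to $F(x)$ and a subgradient of $F$ at $x$. An *outer call* at $x\in X$ returns $H(x)$ and a subgradient $H'(x)$. Other computations at the server are not counted.

For $0<\epsilon_F\le B_FD$ and $\epsilon_H>0$, an $(\epsilon_F,\epsilon_H)$-*solution* is a point $x\in X$ with
$$
F(x)\le F^*+\epsilon_F,\qquad H(x)\le H^*+\epsilon_H .
$$
This is the standard criterion. Zhang et al. [7] showed that zero-respecting first-order methods cannot guarantee a two-sided bound on $H$.

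Iterative regularization [2]–[6], to which FISM belongs, works with $F+\lambda H$ for small $\lambda$. For strongly convex $H$, FISM converges to $x^*$ and has inner-level error $O(K^{-1/2+\epsilon})$ after $K$ rounds [1]. The method of [7] is nearly optimal in high dimension, but it calls both oracles as often as the harder level requires.

Lan's gradient sliding [9] and its descendants [10] separate oracle counts, but only between dimension-free methods. At high accuracy, the optimal treatment of a nonsmooth $F$ is a cutting-plane method [8]. Cutting planes have been combined with gradient methods for a single oracle [20]. For two oracles they have been combined by nesting, which multiplies the counts [11]. Projection-free methods based on separation, such as [12], query the constraint for every gradient.

For example, let $H$ be smooth with condition number $\kappa\ll n^2$, let both accuracies be $\epsilon$, and put $\ell:=\ln(1/\epsilon)$. Cutting planes on both levels use $O(n\ell)$ rounds and $O(n\ell)$ outer calls. An accelerated method that computes its projections by cutting planes uses $O(n\sqrt\kappa\,\ell^2)$ rounds and $O(\sqrt\kappa\,\ell)$ outer calls. We know of no earlier method that attains $O(n\ell)$ and $O(\sqrt\kappa\,\ell)$ together.

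### B. Contributions

Define
$$
\mathcal N(\delta):=n\ln\Big(1+\frac1{n\delta^2}\Big),\qquad K_F:=\mathcal N\Big(\frac{\epsilon_F}{B_FD}\Big).
$$
The quantity $\mathcal N(\delta)$ is of order $\delta^{-2}$ in high dimension and of order $n\ln(1/\delta)$ at high accuracy. We find an $(\epsilon_F,\epsilon_H)$-solution in $O(K_F)$ rounds, **independently of $H$ and $\epsilon_H$**. The number of outer calls is $O(1+N_H)$, with $N_H$ as follows.

| Outer-level function | $N_H$ | Theorem |
|---|---|---|
| subgradients bounded by $B_H$ | $\mathcal N(\epsilon_H/(B_HD))$ | 12 |
| the same, and $\mu$-strongly convex | $B_H^2/(\mu\epsilon_H)$ | 9 |
| $L$-smooth | $D\sqrt{L/\epsilon_H}$ | 9 |
| $L$-smooth and $\mu$-strongly convex | $\sqrt{L/\mu}\,\ln(2+\mu D^2/\epsilon_H)$ | 9 |
| smooth part $L$, nonsmooth part $M$, noise variance $\sigma^2$ | $D\sqrt{L/\epsilon_H}+(M^2+\sigma^2)D^2/\epsilon_H^2$ | 11 |

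The last row holds with constant success probability. Section III shows that the round count is optimal, and derives consequences for composite and constrained optimization.

Several ingredients are borrowed. Our potential is a Gaussian-weighted version of the entropic barrier of Bubeck and Eldan [13], and cuts are analyzed as in the center-of-gravity method [8]. The outer recursion is the accelerated scheme of Ghadimi and Lan [14], with each proximal point replaced by an average as in [9]. The new ingredient is a rule for choosing the broadcast points under which a round raises the potential whether the point is feasible or not. Its look-ahead resembles the extragradient step [21].

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\mathbb B(x,r)$ is a closed ball, and $\iota_X$ is the convex indicator of $X$. The symbols $O$ and $\Omega$ hide absolute constants. By concavity of the logarithm, $\mathcal N(\delta/C)\le C^2\mathcal N(\delta)$ for $C\ge1$. Throughout, $c:=1/32$.

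## II. Federated Cutting-Plane Sliding

Fix $x_0\in X$ and set
$$
r:=\frac{\epsilon_F}{2B_F},\qquad \Lambda:=\mathcal N\Big(\frac r{3D}\Big),\qquad \tau^2:=\frac{D^2}{\Lambda}.
$$
Then $1<\Lambda\le36K_F$. Let $\gamma$ be the Gaussian measure with mean $x_0$ and covariance $\tau^2I$. For a polyhedron $P$, define the *potential*
$$
\psi_P(x):=\sup_{\lambda\in\mathbb R^n}\Big\{\langle\lambda,x\rangle-\ln\int_Pe^{\langle\lambda,y\rangle}\,d\gamma(y)\Big\}.
$$
It is closed, convex and nonnegative, and it increases when $P$ shrinks. For $P=\mathbb R^n$ it equals $\|x-x_0\|^2/(2\tau^2)$. Put
$$
\Phi_P(\theta):=\min_{x\in X}\{\langle\theta,x\rangle+\psi_P(x)\},
$$
and let $z_P(\theta)$ be the minimizer.

A preliminary phase, described after Lemma 6, supplies a number $\bar F\in[F^*,F^*+\epsilon_F/2]$. To *test* a point $\bar z\in X$ is to spend one round on it, obtaining $F(\bar z)$ and $g\in\partial F(\bar z)$. The point is *accepted* if $F(\bar z)\le\bar F+\epsilon_F/2$. Otherwise it is *rejected*, and we make the *cut*
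$$
P\leftarrow P\cap\{y:\langle g,y-\bar z\rangle\le0\}. \tag{1}
$$
Every convex combination of accepted points has inner-level error at most $\epsilon_F$. If $F(\bar z)>F^*+\epsilon_F/2$, then $\langle g,x^*-\bar z\rangle<-\epsilon_F/2$, so the half-space in (1) contains $\mathbb B(x^*,r)$. In particular, this holds at every rejection.

The first algorithm uses the following description of $H$.

**Assumption 2.** There are constants $L>0$, $\mu\in[0,L]$ and $M\ge0$ such that, for all $x,y\in X$,
$$
\tfrac\mu2\|y-x\|^2\le H(y)-H(x)-\langle H'(x),y-x\rangle\le\tfrac L2\|y-x\|^2+M\|y-x\|.
$$

Let $\hat M\ge M$. For an exact outer oracle we take $\hat M=M$. Set
$$
N:=\left\lceil 8\sqrt{\frac L\mu}\,\operatorname{arsinh}\Big(2D\sqrt{\frac\mu{\epsilon_H}}\Big)+\frac{512\,\hat M^2D^2}{\epsilon_H(\epsilon_H+4\mu D^2)}\right\rceil, \tag{2}
$$
where the first term means $16D\sqrt{L/\epsilon_H}$ if $\mu=0$. Starting from $A_0:=0$, define $a_t>0$, $A_t$ and $\rho_t$ by
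$$
A_t=A_{t-1}+a_t,\qquad \rho_t=\tau^{-2}+\mu A_t,\qquad a_t\max\Big\{\sqrt{\tfrac{2L}{A_t}},\ \hat M\sqrt{\tfrac N\Lambda}\Big\}=\sqrt{\rho_{t-1}}. \tag{3}
$$
The left side of the last equation increases from $0$ to $\infty$ with $a_t$, so $a_t$ is well defined.

The server builds a piecewise continuous path $z(s)\in X$, in which outer step $t$ occupies the interval $(t-1,t]$. With $a(s):=a_{\lceil s\rceil}$, write
$$
A(s):=\int_0^sa,\qquad u(s):=\frac1{A(s)}\int_0^saz,\qquad u_t:=u(t),\qquad v_t:=\int_{t-1}^tz,
$$
and $u_0=v_0:=x_0$. Step $t$ calls the outer oracle at
$$
y_t:=\frac{A_{t-1}u_{t-1}+a_tv_{t-1}}{A_t}.
$$
The returned subgradient $\mathcal H_t$ defines the quadratic
$$
q_t(x):=a_t\langle\mathcal H_t,x-y_t\rangle+\tfrac{\mu a_t}2\|x-y_t\|^2+\tfrac{\rho_{t-1}}2\|x-v_{t-1}\|^2 .
$$

---

**Algorithm 1: Federated cutting-plane sliding**

Set $P=\mathbb R^n$, $\theta=0$, $s_0=0$, $k=0$ and $b=\lceil N/\Lambda\rceil$. While $s_0<N$ and $k\le128\Lambda$, perform the following *trial*.

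1. If $s_0$ is an integer and $\mathcal H_{s_0+1}$ is not stored, obtain it by a *permanent* outer call.
2. Set the deadline to $\min\{s_0+b,N\}$ if $s_0$ is an integer, and to $\lceil s_0\rceil$ otherwise.
3. Starting from $G(s_0)=0$, extend the path by
$$
z(s)=z_P(\theta+2G(s)),\qquad \dot G(s)=\nabla q_{\lceil s\rceil}(z(s)).
$$
Stop at the first time $s_1$ at which either the deadline is reached or
$$
J(s):=\Phi_P(\theta+G(s))-\tfrac12\Phi_P(\theta)-\tfrac12\Phi_P(\theta+2G(s))
$$
equals $c$. At each integer $t-1\in(s_0,s_1)$, obtain $\mathcal H_t$ by a *provisional* outer call.
4. Test $\bar z:=\int_{s_0}^{s_1}az\big/\int_{s_0}^{s_1}a$.
5. If $\bar z$ is accepted, retain the extension and set $\theta\leftarrow\theta+G(s_1)$ and $s_0\leftarrow s_1$. If it is rejected, make the cut (1) and discard the extension and its provisional answers.
6. Increase $k$ by one if $\bar z$ was rejected or the trial ended with $J=c$.

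Output $u(s_0)$.

---

**Remark 3.** An ordinary accelerated method would minimize each $q_t$ over the feasible set, at the price of a full cutting-plane run. Here the path moves only while $J\le c$. It therefore stays near the center $z_P(\theta)$, and a rejection gives an effective cut. The path responds to $2G$, although only $G$ is retained. This makes an accepted trial gain exactly $J$ in the potential.

The analysis rests on three known facts.

**Lemma 4.**

- (i) [15, Thm. 3.6], [16] For $x\in\operatorname{int}P$ there is a unique $\lambda_x$ such that the probability measure $\nu_x\propto e^{\langle\lambda_x,y\rangle}\mathbf 1_P(y)\,d\gamma(y)$ has mean $x$. Its covariance is at most $\tau^2I$. Consequently, $\psi_P$ is smooth and $\tau^{-2}$-strongly convex on its domain $\operatorname{int}P$, with $\nabla\psi_P(x)=\lambda_x$ and
$$
\psi_P(x)-\psi_P(z)-\langle\lambda_z,x-z\rangle=\mathrm{KL}(\nu_x\|\nu_z).
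$$
- (ii) [17, Lemma 5.12] A log-concave probability density gives mass at least $1/e$ to each closed half-space that contains its mean.
- (iii) [18] For a centered Gaussian measure, the mass of an intersection of origin-symmetric slabs is at least the product of their masses.

By (i), if $X$ meets $\operatorname{int}P$, then $\Phi_P$ is concave and its gradient $z_P$ is $\tau^2$-Lipschitz. In Algorithm 1 we always have $x^*\in X\cap\operatorname{int}P$, so step 3 is well defined.

Write $d_P(x,z)$ for the total variation distance between $\nu_x$ and $\nu_z$. The next lemma shows that a cut remains effective after any convex function has been added to the potential.

**Lemma 5.** Let $\varphi$ be proper, closed and convex, with a domain that meets $\operatorname{int}P$. Let $z_0$ minimize $\varphi+\psi_P$, with value $W$.

- (i) For all $x\in\operatorname{int}P$,
$$
\varphi(x)+\psi_P(x)\ge W+\max\Big\{2d_P(x,z_0)^2,\ \frac{\|x-z_0\|^2}{2\tau^2}\Big\}.
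$$
- (ii) Let $P'$ result from the cut (1) with $g\ne0$. If some $z\in\operatorname{int}P$ satisfies $\langle g,z-\bar z\rangle\ge0$ and $d_P(z,z_0)\le1/4$, then $\varphi+\psi_{P'}\ge W+3c$ everywhere.

*Proof.* Put $\lambda:=\lambda_{z_0}$. Optimality of $z_0$ gives
$$
\varphi(x)\ge\varphi(z_0)-\langle\lambda,x-z_0\rangle\quad\text{for all }x. \tag{4}
$$
Part (i) follows from (4), Lemma 4(i) and Pinsker's inequality.

For (ii), the removed half-space has $\nu_z$-mass at least $1/e$. Its $\nu_{z_0}$-mass is thus at least $1/e-1/4>3c$, and so $-\ln\nu_{z_0}(P')\ge3c$. Choosing $\lambda$ in the supremum that defines $\psi_{P'}$ gives
$$
\psi_{P'}(x)\ge\psi_P(z_0)+\langle\lambda,x-z_0\rangle-\ln\nu_{z_0}(P').
$$
Adding (4) proves the claim. ∎

At the solution, the potential grows more slowly.

**Lemma 6.** If $P$ is an intersection of $k$ half-spaces, each containing $\mathbb B(x^*,r)$, then $\psi_P(x^*)\le\Lambda+ck$.

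*Proof.* The polyhedron contains $x^*+T$, where $T$ is an intersection of $k$ symmetric slabs of half-width $r$. Let $\gamma_h$ be the centered Gaussian measure with covariance $h^2I$. Since $T=-T$ and $\cosh\ge1$, every $\lambda$ satisfies
$$
\int_Pe^{\langle\lambda,y-x^*\rangle}d\gamma(y)\ge e^{-\|x^*-x_0\|^2/(2\tau^2)}\gamma_\tau(T)\ge e^{-\Lambda/2}\gamma_\tau(T).
$$
Put $h:=r/3$ and $\beta:=D^2/(nh^2)$, so that $\Lambda=n\ln(1+\beta)$. Then $\tau^2/h^2=\beta/\ln(1+\beta)\in[1,1+\beta]$. Comparing densities gives
$$
\gamma_\tau(T)\ge(h/\tau)^n\gamma_h(T)\ge e^{-\Lambda/2}\gamma_h(T).
$$
Each slab has $\gamma_h$-mass greater than $0.99>e^{-c}$. Hence $\gamma_h(T)\ge e^{-ck}$ by Lemma 4(iii). Take negative logarithms and then the supremum over $\lambda$. ∎

*The preliminary phase.* Start with $P=\mathbb R^n$. Repeatedly query $F$ at $z_P(0)$ and make the cut (1) there. Stop early if the subgradient is zero or $X\cap\operatorname{int}P$ becomes empty. Suppose that the first $k$ values all exceed $F^*+\epsilon_F/2$. Then no early stop has occurred, and Lemmas 5 and 6 give $3ck\le\Lambda+ck$, that is, $k\le16\Lambda$. So the least value seen in at most $\lfloor16\Lambda\rfloor+1$ rounds serves as $\bar F$.

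For the path retained by Algorithm 1, define
$$
R_t(v):=\langle\nabla q_t(v),v-x^*\rangle,\qquad R(s):=\int_0^sR_{\lceil s'\rceil}(z(s'))\,ds'.
$$
An exact proximal step would give $R_t(v_t)\le0$. The following lemma, the central estimate of this letter, bounds the total departure from that inequality. It does not use the particular form of $q_t$.

**Lemma 7.** In a trial, put $z_0:=z_P(\theta)$ and $w(s):=z_P(\theta+G(s))$. Throughout the trial,
$$
d_P(z(s),z_0)\le\tfrac14,\qquad\|z(s)-z_0\|\le\tfrac\tau2,\qquad\|w(s)-z_0\|\le\tfrac\tau2. \tag{5}
$$
After every trial,
$$
R(s_0)\le\Lambda-ck. \tag{6}
$$
Algorithm 1 makes at most $260\Lambda$ trials and $261N$ outer calls.

*Proof.* Apply Lemma 5(i) at $x=w$ twice, with $\varphi=\iota_X+\langle\theta,\cdot\rangle$ and with $\varphi=\iota_X+\langle\theta+2G,\cdot\rangle$. The two left sides average to $\Phi_P(\theta+G)$. Therefore
$$
J\ge d_P(w,z_0)^2+d_P(w,z)^2,\qquad J\ge\frac{\|w-z_0\|^2+\|w-z\|^2}{4\tau^2}.
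$$
Since $J\le1/32$ during the trial, the triangle and Cauchy–Schwarz inequalities give (5).

Now follow the quantity $U:=\Phi_P(\theta)-\langle\theta,x^*\rangle$, which starts at zero. During a trial,
$$
\frac d{ds}\Phi_P(\theta+2G)=2\langle z,\dot G\rangle .
$$
An accepted trial thus changes $U$ by
$$
J(s_1)+\tfrac12\big[\Phi_P(\theta+2G(s_1))-\Phi_P(\theta)\big]-\langle G(s_1),x^*\rangle=J(s_1)+\int_{s_0}^{s_1}\langle\dot G,z-x^*\rangle .
$$
The integral is the increment of $R$, and $J(s_1)\ge0$.

In a rejected trial, $\bar z$ is an average of the points $z(s)$, so one of them satisfies $\langle g,z(s)-\bar z\rangle\ge0$. By (5) and Lemma 5(ii), $U$ increases by at least $3c$. If there have been $k_r$ rejections, Lemma 6 now gives
$$
R(s_0)+3ck_r+c(k-k_r)\le U\le\psi_P(x^*)\le\Lambda+ck_r .
$$
This implies (6).

At most $128\Lambda+1$ trials increase $k$. Every other trial is accepted and reaches its deadline. If such a trial starts at an integer, it advances $s_0$ by $b$ or ends the run, which happens at most $\Lambda+1$ times. If it starts at a non-integer, the previous accepted trial stopped before its deadline and so increased $k$. The number of trials is therefore at most $2(128\Lambda+1)+\Lambda+1\le260\Lambda$.

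Finally, there are at most $N$ permanent calls, and each trial makes at most $b-1<N/\Lambda$ provisional calls. ∎

We next convert $R$ into an outer-level error. To allow for noise later, put $\xi_t:=\mathcal H_t-H'(y_t)$ and
$$
\zeta_t:=\frac{a_t^2(M+\|\xi_t\|)^2}{\rho_{t-1}}+a_t\langle\xi_t,x^*-v_{t-1}\rangle .
$$

**Lemma 8.** Let Assumption 2 hold. Consider a retained path on $[0,s]$ with $s>0$, and let $\pi_t$ be the length of $[t-1,t]\cap[0,s]$. Then
$$
A(s)\big(H(u(s))-H^*\big)\le\frac\Lambda2+R(s)+\sum_{t\le\lceil s\rceil}\pi_t\zeta_t. \tag{7}
$$
Moreover, $A_N\ge4\Lambda/\epsilon_H$.

*Proof.* For $v\in X$, put $u:=(A_{t-1}u_{t-1}+a_tv)/A_t$ and
$$
\mathcal E_t(v):=A_t(H(u)-H^*)+\tfrac{\rho_t}2\|v-x^*\|^2 .
$$
Write $\mathcal E_t:=\mathcal E_t(v_t)$ and $\mathcal E_0:=\frac{\rho_0}2\|x_0-x^*\|^2\le\Lambda/2$.

We have $u-y_t=(a_t/A_t)(v-v_{t-1})$, and $La_t^2/A_t\le\rho_{t-1}/2$ by (3). Assumption 2 therefore gives
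$$
\begin{aligned}
A_tH(u)\le{}&A_{t-1}H(u_{t-1})+a_t\big[H(y_t)+\langle H'(y_t),v-y_t\rangle\big]\\
&+\tfrac{\rho_{t-1}}4\|v-v_{t-1}\|^2+a_tM\|v-v_{t-1}\|,\\[2pt]
q_t(x^*)\le{}&a_t\big(H^*-H(y_t)\big)+a_t\langle\xi_t,x^*-y_t\rangle+\tfrac{\rho_{t-1}}2\|x^*-v_{t-1}\|^2 .
\end{aligned}
$$
The Hessian of $q_t$ is $\rho_tI$, so
$$
R_t(v)=q_t(v)-q_t(x^*)+\tfrac{\rho_t}2\|v-x^*\|^2 .
$$
In particular, $R_t$ is convex. Combining these relations and dropping the term $-\frac{\mu a_t}2\|v-y_t\|^2$, we get
$$
\begin{aligned}
\mathcal E_t(v)-\mathcal E_{t-1}&\le R_t(v)-\tfrac{\rho_{t-1}}4\|v-v_{t-1}\|^2+a_tM\|v-v_{t-1}\|+a_t\langle\xi_t,x^*-v\rangle\\
&\le R_t(v)+\zeta_t .
\end{aligned}
$$

For each $t\le\lceil s\rceil$, take $v$ to be the mean of $z$ on $[t-1,t]\cap[0,s]$. Multiply by $\pi_t$, sum, and apply Jensen's inequality to $R_t$. With $t=\lceil s\rceil$, this shows that
$$
(1-\pi_t)\mathcal E_{t-1}+\pi_t\mathcal E_t(v)
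$$
is at most the right side of (7). By convexity of $H$, it is at least the left side, because
$$
A(s)=(1-\pi_t)A_{t-1}+\pi_tA_t,\qquad A(s)u(s)=(1-\pi_t)A_{t-1}u_{t-1}+\pi_tA_tu .
$$

It remains to bound $A_N$. From (3) and $\mu\le L$ we obtain $(\rho_t-\rho_{t-1})^2\le\rho_{t-1}\rho_t/2$, whence $\rho_t\le2\rho_{t-1}$. Let
$$
\Gamma(A):=\int_0^A\frac{\max\{\sqrt{2L/\alpha},\ \hat M\sqrt{N/\Lambda}\}}{\sqrt{\rho_0+\mu\alpha}}\,d\alpha .
$$
The integrand is nonincreasing, so (3) gives $\Gamma(A_t)-\Gamma(A_{t-1})\ge\sqrt{\rho_{t-1}/\rho_t}$. Thus $\Gamma(A_N)\ge N/\sqrt2$. On the other hand, bounding the maximum by the sum gives
$$
\Gamma\Big(\frac{4\Lambda}{\epsilon_H}\Big)\le2\sqrt{\frac{2L}\mu}\operatorname{arsinh}\Big(2D\sqrt{\frac\mu{\epsilon_H}}\Big)+\frac{8\hat MD\sqrt N}{\sqrt{\epsilon_H(\epsilon_H+4\mu D^2)}} .
$$
By (2), each term is at most $N/(2\sqrt2)$. Since $\Gamma$ is strictly increasing, $A_N\ge4\Lambda/\epsilon_H$. ∎

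The main theorem follows.

**Theorem 9.** Let Assumptions 1 and 2 hold, and let the outer oracle be exact. Algorithm 1 with $\hat M=M$ returns an $(\epsilon_F,\epsilon_H)$-solution. Including the preliminary phase, it uses at most $277\Lambda=O(K_F)$ rounds and at most $261N$ outer calls, where $N$ is given by (2).

*Proof.* The counts follow from Lemma 7. While $s_0=0$, inequality (6) gives $k\le32\Lambda$, so the algorithm stops with $s_0>0$. Its output is a convex combination of accepted points and hence has inner-level error at most $\epsilon_F$.

Here $\xi_t=0$, so $\zeta_t\le\Lambda/N$ by (3). Inequalities (6) and (7) yield
$$
A(s_0)\big(H(u(s_0))-H^*\big)\le4\Lambda-ck. \tag{8}
$$
If the run stops with $k>128\Lambda$, the right side is negative and $H(u(s_0))<H^*$. Otherwise $s_0=N$, and the outer-level error is at most $4\Lambda/A_N\le\epsilon_H$. ∎

**Remark 10.** In the setting of [1], $H$ is $\mu$-strongly convex and its subgradients on $X$ are bounded by $B_H$. Take $L=\mu$ and $M=2B_H$. Since $\mu D\le2B_H$, we get $N=O(1+B_H^2/(\mu\epsilon_H))$. Hence there is an absolute constant $C$ such that, for $K\ge C$, FISM's budget of $K$ rounds and $K$ outer calls yields a point $\hat x_K$ with
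$$
F(\hat x_K)-F^*\le\frac{B_FD}{\sqrt{n\,(e^{K/(Cn)}-1)}},\qquad H(\hat x_K)-H^*\le\frac{CB_H^2}{\mu K}.
$$
The first bound never exceeds $B_FD\sqrt{C/K}$, and it decays geometrically once $K$ exceeds $Cn$. By compactness and uniqueness of the solution, $\hat x_K\to x^*$.

Suppose now that an outer call at $x$ returns only a random vector. Given the past, this vector has mean $H'(x)$ and mean squared error at most $\sigma^2$. Acceptance depends on the provisional samples, so the retained ones are biased.

We correct this as follows. After a trial is accepted, draw a *second sample* $\mathcal H'_t$ at $y_t$ for each of its provisional calls. Replace the update of $\theta$ in step 5 by
$$
\theta\leftarrow\theta+G(s_1)+\Delta,\qquad \Delta:=\sum_{t\text{ provisional}}a_t(\mathcal H'_t-\mathcal H_t). \tag{9}
$$

**Theorem 11.** Let Assumptions 1 and 2 hold with $\mu=0$, and let $p\in(0,1)$. Take $\hat M=M+C\sigma/p$, where $C$ is a sufficiently large absolute constant. Then Algorithm 1 with (9) uses $O(K_F)$ rounds and
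$$
O\Big(1+D\sqrt{\frac L{\epsilon_H}}+\frac{(M+\sigma/p)^2D^2}{\epsilon_H^2}\Big)
$$
samples. Its output always has inner-level error at most $\epsilon_F$. With probability at least $1-p$, it has outer-level error at most $\epsilon_H$.

*Proof.* We may assume $\sigma>0$. The proofs of (5), of the counts and of the inner-level bound are unchanged, and there are at most $N$ second samples.

Since $\nabla\Phi_P$ is $\tau^2$-Lipschitz and $\|w(s_1)-z_0\|\le\tau/2$, adding $\Delta$ changes $U$ by at least
$$
\langle\Delta,z_0-x^*\rangle-\tfrac\tau2\|\Delta\|-\tfrac{\tau^2}2\|\Delta\|^2 .
$$
Also $\rho_t=\tau^{-2}$ for all $t$, and $(M+\|\xi_t\|)^2\le2M^2+2\|\xi_t\|^2$. The argument for (6), together with (7), gives
$$
A(s_0)\big(H(u(s_0))-H^*\big)\le\tfrac72\Lambda-ck+Z,
$$
where
$$
\begin{aligned}
Z:={}&\sum_{t\text{ retained}}\Big[2\tau^2a_t^2\|\xi_t\|^2+\pi_ta_t\langle\xi_t,x^*-v_{t-1}\rangle\Big]\\
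&+\sum_{\text{accepted trials}}\Big[\langle\Delta,x^*-z_0\rangle+\tfrac\tau2\|\Delta\|+\tfrac{\tau^2}2\|\Delta\|^2\Big].
\end{aligned}
$$

Only the last retained call can have $\pi_t<1$. For a retained provisional call, put $\xi'_t:=\mathcal H'_t-H'(y_t)$ and note that
$$
\langle\xi_t,x^*-v_{t-1}\rangle+\langle\xi'_t-\xi_t,x^*-z_0\rangle=\langle\xi'_t,x^*-z_0\rangle+\langle\xi_t,z_0-v_{t-1}\rangle .
$$
Let $\Sigma$ be the sum of $a_t^2\|\xi_t\|^2$ over all permanent and provisional calls, including discarded ones. Then $Z\le Z_1+Z_2+Z_3+Z_4$, where
$$
\begin{aligned}
Z_1&:=\Big|\sum_{\text{permanent}}a_t\langle\xi_t,x^*-v_{t-1}\rangle+\sum_{\text{second}}a_t\langle\xi'_t,x^*-z_0\rangle\Big|,\\
Z_2&:=\sum_{\text{all trials}}\Big|\sum_{\text{provisional}}a_t\langle\xi_t,z_0-v_{t-1}\rangle\Big|,\\
Z_3&:=\sum_{\text{accepted trials}}\Big[\tfrac\tau2\|\Delta\|+\tfrac{\tau^2}2\|\Delta\|^2\Big],\qquad Z_4:=2\tau^2\Sigma+D\sqrt\Sigma .
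\end{aligned}
$$

Put $\eta:=\sigma/\hat M\le1$. By (3), each weighted noise vector has conditional second moment at most
$$
V:=\frac{\eta^2\Lambda^2}{D^2N},\qquad\text{and}\qquad\frac{\tau^2VN}\Lambda=\eta^2 .
$$
Order all samples chronologically. The type of a sample, its weight and the vector paired with it above are all determined before it is drawn. This gives four estimates.

- The sum in $Z_1$ is a martingale with at most $N$ nonzero increments. So $\mathbb EZ_1\le D\sqrt{NV}=\eta\Lambda$.
- A trial with provisional calls starts at an integer. For such a call, $v_{t-1}$ is an average of points of the same trial, so $\|z_0-v_{t-1}\|\le\tau/2$ by (5). Each inner sum in $Z_2$ is a stopped martingale with fewer than $N/\Lambda$ terms, and its expected absolute value is at most $\eta/2$. So $\mathbb EZ_2=O(\eta\Lambda)$.
- In each trial, $\sum a_t\xi_t$ over the provisional calls and $\sum a_t\xi'_t$ over the second samples have second moments at most $VN/\Lambda$. With $\Delta:=0$ for rejected trials, this gives $\tau^2\,\mathbb E\|\Delta\|^2\le4\eta^2$. So $\mathbb EZ_3=O(\eta\Lambda)$.
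- We have $\mathbb E\Sigma\le261NV$. So $\mathbb EZ_4=O(\eta\Lambda)$.

By Markov's inequality, $Z>\Lambda/2$ has probability $O(\eta)$. This is at most $p$ when $C$ is large enough. Outside this event (8) holds, and we conclude as in Theorem 9. ∎

Finally, in low dimension the outer level should use cutting planes too. Suppose that $\|H'(x)\|\le B_H$ on $X$ and that $\epsilon_H\le B_HD$. Build a second potential $\tilde\psi$ exactly as $\psi$, with $r$ and $\Lambda$ replaced by
$$
\tilde r:=\frac{\epsilon_H}{B_H},\qquad\tilde\Lambda:=\mathcal N\Big(\frac{\tilde r}{3D}\Big).
$$
Lemmas 5 and 6 apply to it as well. Put $\omega:=\Lambda/\tilde\Lambda$ and
$$
W(P,Q):=\min_{x\in X}\{\psi_P(x)+\omega\tilde\psi_Q(x)\}\in[0,\infty].
$$

---

**Algorithm 2: Cutting planes on both levels**

Set $P=Q=\mathbb R^n$ and repeat the following trial.

1. Put $Q_0:=Q$. For $i=0,1,\dots$, let $z_i$ attain $W(P,Q_i)$, call the outer oracle at $z_i$, and set
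$$
Q_{i+1}:=Q_i\cap\{y:\langle H'(z_i),y-z_i\rangle\le0\}.
$$
If $H'(z_i)=0$, use any nonzero normal instead. Stop as soon as $W(P,Q_{i+1})>W(P,Q)+c$.
2. Test the point $z_i$ with the least value of $H$.
3. If it is accepted, replace $Q$ by the last set from step 1. If it is rejected, make the cut (1) and leave $Q$ unchanged.

Stop when the number of trials exceeds $192\Lambda$, the number of cuts in $Q$ exceeds $64\tilde\Lambda$, or $W(P,Q)=\infty$. Output the accepted point with the least value of $H$.

If $\omega\ge1$, step 1 produces only $z_0$, as shown below. In that case, postpone the outer call and make it only if $z_0$ is accepted.

---

**Theorem 12.** Let Assumption 1 hold, with $\|H'\|\le B_H$ on $X$ and $\epsilon_H\le B_HD$. Algorithm 2 returns an $(\epsilon_F,\epsilon_H)$-solution using $O(K_F)$ rounds and $O(\mathcal N(\epsilon_H/(B_HD)))$ outer calls.

*Proof.* Apply Lemma 5(ii) to $\tilde\psi_{Q_i}$ with $\varphi=\iota_X+\psi_P/\omega$. It shows that each outer cut raises $W$ by at least $3c\omega$. A trial thus makes at most $1+1/(3\omega)$ outer cuts. An accepted trial with $j'$ outer cuts raises $W$ by at least
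$$
\max\{c,3c\omega j'\}\ge\tfrac c3+2c\omega j' .
$$

Since $\tilde\psi_Q\le\tilde\psi_{Q_i}$, every point $z_i$ of a trial satisfies
$$
\psi_P(z_i)+\omega\tilde\psi_Q(z_i)\le W(P,Q_i)\le W(P,Q)+c .
$$
Lemma 5(i) with $\varphi=\iota_X+\omega\tilde\psi_Q$ gives $d_P(z_i,z_0)\le1/8$. By Lemma 5(ii), a rejection raises $W$ by at least $3c$.

Suppose that, at termination, no accepted point has $H\le H^*+\epsilon_H$. The tested point is the best of its trial, so every retained outer cut was made at a point with $H>H^*+\epsilon_H$. Its half-space therefore contains $\mathbb B(x^*,\tilde r)$. Let $k_r$, $k_a$ and $j$ count rejections, acceptances and retained outer cuts. Lemma 6, applied to both potentials, gives
$$
3ck_r+\tfrac c3k_a+2c\omega j\le W(P,Q)\le2\Lambda+ck_r+c\omega j .
$$
Hence $W(P,Q)<\infty$, $k_r+k_a\le192\Lambda$ and $j\le64\tilde\Lambda$. This contradicts the stopping rule, so the output is an $(\epsilon_F,\epsilon_H)$-solution.

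There are $O(\Lambda)$ rounds. If $\omega\ge1$, every outer call gives a retained cut, so there are at most $64\tilde\Lambda+1$ calls. If $\omega<1$, there are at most $(192\Lambda+1)(1+1/(3\omega))=O(\tilde\Lambda)$ calls. ∎

## III. Optimality and Consequences

### A. Matching Lower Bounds

We use the following classical result [8], [19]. There are absolute constants $c_0>0$ and $\epsilon_0\in(0,1/2]$ with this property. For every $d$ and $\epsilon\le\epsilon_0$, minimizing on $[-1,1]^d$, to accuracy $\epsilon$, the convex functions that are $1$-Lipschitz in the maximum norm requires $c_0d\ln(1/\epsilon)$ first-order evaluations in the worst case.

**Corollary 13.** Let $\delta_F:=\epsilon_F/(B_FD)$ and $\delta_H:=\epsilon_H/(B_HD)$ be at most $\epsilon_0/2$. For the class of problems in Theorem 12, and in every dimension, order $\mathcal N(\delta_F)$ evaluations of $F$ and order $\mathcal N(\delta_H)$ evaluations of $H$ are each necessary, and together they are sufficient.

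*Proof.* Sufficiency is Theorem 12. Taking $H=0$ or $F=0$ reduces (P) to a single-level problem, say with Lipschitz constant $B$ and relative accuracy $\delta$.

Put $d:=\min\{n,\lfloor(\epsilon_0/(2\delta))^2\rfloor\}$ and $h:=D/(2\sqrt d)$. On the cube $[-h,h]^d$, which has diameter $D$, consider $x\mapsto Bh\,f(x/h)$ with $f$ as in the cited result. Its subgradients have Euclidean norm at most $B$. The accuracy required for $f$ is $2\sqrt d\,\delta\le\epsilon_0$. So
$$
c_0\,d\ln\frac1{2\sqrt d\,\delta}
$$
evaluations are needed. If $d<n$, this is $\Omega(\delta^{-2})$, and $\mathcal N(\delta)\le\delta^{-2}$. If $d=n$, then $1/(n\delta^2)\ge16$, and the bound is again $\Omega(\mathcal N(\delta))$. ∎

The choice $F=0$ likewise shows that the outer counts of Theorems 9 and 11 are subject to the classical high-dimensional single-level lower bounds [8], which are the ones attained by optimal projected methods [14].

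### B. Composite and Constrained Problems

**Corollary 14.** Let Assumptions 1 and 2 hold with $\mu=0$, and let $\epsilon\le B_FD$. An $\epsilon$-minimizer of $F+H$ on $X$ can be found with $O(\mathcal N(\epsilon/(B_FD)))$ evaluations of $F$ and $O(1+D\sqrt{L/\epsilon}+M^2D^2/\epsilon^2)$ evaluations of $H'$.

*Proof.* On $X\times[-D,D]$, take the inner-level function $\max\{F(x)-F(x_0)-B_Ft,0\}$ and the outer-level function $H(x)+B_Ft$. The bilevel optimal value is $\min_X(F+H)-F(x_0)$. An $(\epsilon/2,\epsilon/2)$-solution therefore gives an $\epsilon$-minimizer. Apply Theorem 9. ∎

For smooth $H$, gradient sliding [9] has the same count for $H$, with $O(D\sqrt{L/\epsilon}+B_F^2D^2/\epsilon^2)$ evaluations of $F$. Corollary 14 is never worse in order, and in fixed dimension it needs only logarithmically many evaluations of $F$.

**Corollary 15.** Let $Y\subset X$ be closed and convex, contain a ball of radius $r_0$, and be given by a separation oracle. Let $H$ satisfy Assumption 2 and $\|H'\|\le B_H$ on $X$, and let $\epsilon\le B_HD$. A point of $Y$ with value at most $\min_YH+\epsilon$ can be found with $O(\mathcal N(r_0\epsilon/(B_HD^2)))$ separation calls in total and $O(N)$ outer calls. Here $N$ is given by (2) with $\hat M=M$ and $\epsilon_H=\epsilon/2$.

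*Proof.* Move a minimizer toward the center of the ball by the fraction $\epsilon/(2B_HD)$, and call the result $x^*$. This raises $H$ by at most $\epsilon/2$, and $\mathbb B(x^*,r)\subset Y$ for $r:=r_0\epsilon/(2B_HD)$. Run Algorithm 1 with this $r$, accepting exactly the points of $Y$. The proof of Theorem 9 uses only that $x^*\in X$ and that every cut preserves $\mathbb B(x^*,r)$. ∎

## IV. Concluding Remarks

Selecting a minimizer of a nonsmooth convex loss takes no more first-order rounds, up to an absolute constant, than finding an arbitrary one. The implicit constraint also leaves the order of the number of outer calls unchanged. In effect, all the projections of an accelerated or stochastic method together cost as much as one cutting-plane run.

The results have three limits. First, they concern oracle complexity. As in the center-of-gravity method, the server evaluates log-concave integrals exactly, and we have not analyzed an approximate implementation. Second, the lower bound counts evaluations of $F$, so it does not cover protocols that make many evaluations in one round. Third, for a strongly convex $H$ with a noisy oracle, Theorem 11 gives the term $\sigma^2D^2/\epsilon_H^2$. Whether the single-level term $\sigma^2/(\mu\epsilon_H)$ is attainable in $O(K_F)$ rounds is left open.
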